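# How Far the Log Determinant Relaxation for Binary Data Can Be Improved: A Sharp Spectral Threshold for Weakly Correlated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, El Ghaoui and d'Aspremont estimate a binary graphical model by solving a Gaussian problem with a ridge of 1/3 added to the sample variances. We determine how far this reduction can be improved when all pairwise covariances are at most a small number $\delta$. Every positive ridge can produce a false edge of constant weight, even with infinite data and with all true couplings tending to zero. Without the ridge, the reduction becomes exact as $\delta\to0$, provided the variances are bounded below and the coupling matrix has spectral width at most $\rho<1$. For $p$ variables, the inverse covariance then gives each row of couplings with relative error $O(\delta^{2\alpha})$. If the covariance bound holds for the solution of the relaxation, its value gives the log partition function at fixed means within $O(\delta^\alpha p)$. Here $\alpha>0$ does not depend on $p$, and the couplings may be dense, frustrated and deterministic. Examples show that both conclusions fail for every $\rho>1$.

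## 1. Introduction

Maximum likelihood estimation of a binary graphical model is obstructed by the log partition function. Banerjee et al. (2008) replace this function by the log determinant bound of Wainwright and Jordan (2006). What remains is a sparse Gaussian problem in which 1/3 is added to each sample variance. They note that linear constraints can tighten the relaxation. In this paper we ask how accurate a reduction of this kind can be made.

Some restriction is needed, since the inverse covariance of a binary model need not vanish on missing edges (Loh and Wainwright, 2013). We consider variables whose pairwise covariances are individually small. Their combined effect can still be of order one per variable, as it is in spin glasses.

Several lines of work bear on the question. Bach (2022) and Beyler and Bach (2024) give other convex bounds, and Li and Risteski (2016) obtain multiplicative guarantees by rounding. Viallon et al. (2014) compare variants of the Gaussian reduction empirically. The formulas obtained by dropping the ridge are known approximations in physics: mean field inversion (Kappen and Rodríguez, 1998) and the adaptive TAP free energy (Opper and Winther, 2001; see also Sessak and Monasson, 2009).

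The closest rigorous results that we know concern random couplings. They cover the Sherrington–Kirkpatrick model (Adhikari et al., 2021; El Alaoui and Gaitonde, 2024) and orthogonally invariant matrices (Bhattacharya and Sen, 2016; Fan and Wu, 2024). For a deterministic coupling matrix $\Theta$, naive mean field theory applies when $\|\Theta\|_F^2=o(p)$ (Basak and Mukherjee, 2017). We allow arbitrary deterministic matrices with $\|\Theta\|_F^2$ of order $p$. Besides weak correlations and variances bounded below, we require only the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022), and we show that its constant cannot be raised.

Section 2 sets up the problem. Section 3 gives a lower bound for every positive ridge. Section 4 shows that, under the assumptions just listed, the reduction without a ridge is asymptotically exact. Section 5 gives counterexamples beyond the spectral threshold. Proofs are in the appendices.

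## 2. Problem Formulation

In this section we state the exact and approximate problems and define the spectral condition.

### 2.1 Problem setup.

A binary model on $\{-1,1\}^p$ has the form
$$P(x)=\exp\{\tfrac12x^T\Theta x+h^Tx-A(\Theta,h)\},$$
where the coupling matrix $\Theta$ is symmetric with zero diagonal and $h$ is the field. We write $C$ for its covariance matrix. For a symmetric matrix $M$, let $M_i$ be column $i$ without its diagonal entry. For $W\succ0$, let $T(W)$ be $-W^{-1}$ with its diagonal set to zero.

For $\mu\in(-1,1)^p$, the log partition function at fixed means is
$$F_\mu(\Theta):=\min_g\ \log\sum_x\exp\{\tfrac12(x-\mu)^T\Theta(x-\mu)+g^T(x-\mu)\}.\tag{1}$$
The minimizer selects the unique model with couplings $\Theta$ and mean $\mu$. We denote its covariance by $C_\mu(\Theta)$. The function $F_\mu$ is smooth and convex, with derivative $\frac12\langle Q,C_\mu(\Theta)\rangle$ in direction $Q$. By symmetry, $F_0(\Theta)=A(\Theta,0)$.

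Suppose the data have sample mean $\mu$ and sample covariance $S$. Penalizing the couplings and maximizing over the field, we obtain the exact objective
$$\ell(\Theta)=\tfrac12\langle\Theta,S\rangle-F_\mu(\Theta)-\lambda\sum_{i<j}|\Theta_{ij}|.\tag{2}$$
The Gaussian reduction with ridge $\gamma\ge0$ estimates $\Theta$ by $T(\Gamma_\gamma)$, where
$$\Gamma_\gamma:=\arg\max_{W\succ0}\{\log\det W:\ W_{ii}=S_{ii}+\gamma,\ \ |W_{ij}-S_{ij}|\le\lambda\text{ for }i\ne j\}.\tag{3}$$
Banerjee et al. (2008) use $\gamma=1/3$. For fixed $p$, as the sample size grows and $\lambda\to0$, the estimate converges to $T(C+\gamma I)$. We call this the *population estimate*.

### 2.2 Spectral width.

The *spectral width* of a coupling matrix is
$$\omega(\Theta):=\min\{\rho:\ 0\preceq\Theta+\Delta\preceq\rho I\text{ for some diagonal }\Delta\}.$$
It is convex and subadditive, and does not increase on principal submatrices. It is at most twice the operator norm. Also,
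$$\omega(T(W))\le 1/\lambda_{\min}(W)-1/\lambda_{\max}(W).$$
A matrix of spectral width below one can have absolute row sums of order $\sqrt p$, so it can be far from satisfying Dobrushin's condition.

## 3. A Lower Bound for Every Positive Ridge

One might hope that the ridge only shrinks the estimate, so that rescaling or thresholding would repair it. The next theorem rules this out.

**Theorem 1.** *Fix $\rho\in(0,1)$. There is a sequence of models with zero field, $\omega(\Theta)\le\rho$ and $\Theta_{12}=0$, in which all couplings and all pairwise covariances tend to zero uniformly, with the following property. For every fixed $\gamma>0$, the entry $T(C+\gamma I)_{12}$ tends to a nonzero limit, while the entries at all other pairs tend to zero uniformly.*

Thus the only edge that survives in the limit is false. Adding valid linear constraints to the relaxation does not help. The true moments lie in the interior of the marginal polytope, where such constraints are inactive, so the population estimate is unchanged.

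## 4. Exactness Without the Ridge

Throughout this section we fix $\rho\in(0,1)$ and $v\in(0,1]$. The letter $K$ denotes constants depending only on $\rho$ and $v$.

### 4.1 Recovering the couplings.

**Theorem 2.** *There is $q=q(\rho,v)\in(2,4]$ such that the following holds. Consider a model with any field, with $\omega(\Theta)\le\rho$, and with $C_{jj}\ge v$ for all $j$. Then for every $i$,*
$$\|T(C)_i-\Theta_i\|_2\le K\|C_i\|_q^2.\tag{4}$$
*In particular, set $\alpha:=1-2/q>0$. If $|C_{ij}|\le\delta$ for all $j\ne i$, then*
$$\|T(C)_i-\Theta_i\|_2\le K\delta^{2\alpha}\|\Theta_i\|_2 .$$

The essential point is that $q>2$. In a dense model $\|C_i\|_2$ can stay of order one while $\|C_i\|_q$ tends to zero.

### 4.2 The log partition function.

Let $H(m)$ be the entropy of a $\pm1$ variable with mean $m$. For $W\succ0$ with $W_{ii}=1-\mu_i^2$, define
$$G(W):=\sum_iH(\mu_i)+\tfrac12\log\det W-\tfrac12\sum_i\log W_{ii}.$$
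The relaxation without a ridge maximizes $\frac12\langle\Theta,W\rangle+G(W)$ over these matrices. Its solution is characterized by $T(W)=\Theta$.

**Theorem 3.** *Let $W\succ0$ satisfy $W_{ii}=1-\mu_i^2\ge v$ and $|W_{ij}|\le\delta$ for $i\ne j$. Suppose $\Theta=T(W)$ has $\omega(\Theta)\le\rho$. Then*
$$\|C_\mu(\Theta)-W\|_F\le K\delta^\alpha\sqrt p,\tag{5}$$
$$\big|F_\mu(\Theta)-\tfrac12\langle\Theta,W\rangle-G(W)\big|\le K\delta^\alpha p.\tag{6}$$

In this regime, then, no valid upper bound on $F_\mu$ can lie more than $K\delta^\alpha p$ below the Gaussian value. For comparison, take $\mu=0$. The bound of Wainwright and Jordan (2006) is at least
$$\tfrac12\langle\Theta,W\rangle+\tfrac12\log\det(W+I/3)+\tfrac p2\log(\pi e/2).$$
By convexity of $x\mapsto\log(1+1/(3x))$, this exceeds the Gaussian value by at least $\frac p2\log(\pi e/6)>0.17p$.

Theorem 3 also covers the deterministic orthogonal models of Marinari et al. (1994) and Parisi and Potters (1995), such as the sine model. It proves their predicted high temperature free energy in the following range.

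**Corollary 4.** *Let $O$ be a sequence of symmetric orthogonal $p\times p$ matrices with $\max_{ij}|O_{ij}|\to0$. Let $0<\beta<1/2$, and define $t\in(0,1)$ by $t/(1-t^2)=\beta$. Then*
$$\frac1p\log\sum_xe^{\beta x^TOx/2}\ \longrightarrow\ \log2+\frac{\beta t}2+\frac14\log(1-t^2).$$

### 4.3 The sparse maximum likelihood problem.

The next result makes no assumption on how the data were generated. Its hypotheses can be checked after solving (3).

**Theorem 5.** *Let $\lambda>0$. Suppose that $S_{ii}\ge v$ and $|S_{ij}|+\lambda\le\delta$ for all $i\ne j$, and that $\hat\Theta=T(\Gamma_0)$ has $\omega(\hat\Theta)\le\rho$. Then $|\ell(\hat\Theta)+G(\Gamma_0)|\le K\delta^\alpha p$, and every coupling matrix $\Theta$ satisfies*
$$\ell(\Theta)\le\ell(\hat\Theta)+K\delta^\alpha\sqrt p\,\|\Theta-\hat\Theta\|_F .$$

So the Gaussian estimate is optimal for the exact objective up to $O(\delta^\alpha)$ per variable, among all competitors with $\|\Theta\|_F=O(\sqrt p)$. These competitors may have any spectral width.

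### 4.4 Idea of the proofs.

Theorem 2 reduces to showing that the mean responds almost linearly to a change of field, whenever the first order response is spread over many coordinates. Following Bauerschmidt and Bodineau (2019), we replace the spins by a continuous vector. We expand the response of this vector in a series of centered terms. The terms decay geometrically in $\ell_2$ and grow at most geometrically in $\ell_4$, so they still decay in $\ell_q$ for some $q>2$. This combination of a corrector series, a Poincaré inequality and a small gain in the exponent is borrowed from elliptic regularity and stochastic homogenization (Meyers, 1963; Naddaf and Spencer, 1997; Gloria and Otto, 2011; Bourgain, 2018).

Theorem 3 needs a further step, because its hypothesis concerns $W$ and not the true covariance. We use Brouwer's theorem to weaken the variables at which the two disagree, and then show that few variables were weakened.

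## 5. Failure Beyond Spectral Width One

In this section we show that the restriction on $\rho$ cannot be relaxed to any $\rho>1$. First, the estimated neighborhood of a node can be almost entirely wrong, with or without a ridge.

**Theorem 6.** *Let $\rho>1$ and $\delta,\epsilon>0$. There is a model with zero field, $\omega(\Theta)\le\rho$ and all pairwise covariances at most $\delta$ in absolute value, having a node $i$ with the following property. For every $\gamma\in[0,1]$, the vector $T(C+\gamma I)_i$ is nonzero, and at least a fraction $1-\epsilon$ of its squared norm lies on non-neighbors of $i$.*

Second, the Gaussian value can be wrong by a constant per variable.

**Theorem 7.** *Let $\rho>1$ and $\delta>0$. For all large powers of two $p$, there is a correlation matrix $W\succ0$ with $|W_{ij}|\le\delta$ for $i\ne j$, such that $\Theta=T(W)$ has $\omega(\Theta)\le\rho$ and*
$$F_0(\Theta)-\tfrac12\langle\Theta,W\rangle-G(W)\ \ge\ \tfrac16(1-1/\rho)^2\,p-o(p).$$

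We do not treat $\rho=1$, and we have not optimized the exponent $\alpha$.

## Appendix A. Proof of a bound on the nonlinear response

### A.1 Preliminaries.

We use two published inequalities. The first is Theorem 1 of Eldan et al. (2022): if $\omega(\Theta)\le\rho<1$, then for every field and every function $f$,
$$(1-\rho)\operatorname{Var}f\le\sum_iE\operatorname{Var}(f\mid x_j,\ j\ne i).\tag{7}$$
Taking $f$ linear gives $C\preceq(1-\rho)^{-1}I$ for every field.

The second is the Gaussian Poincaré inequality $\operatorname{Var}f\le E\|\nabla f\|^2$ (Bogachev, 1998, Chapter 5). We apply it to bounded functionals of Brownian motion with bounded Cameron–Martin derivative $\nabla f$. If $Ef=0$, applying it to $f^2$ and to $f$ gives
$$Ef^4\le4E\big(f^2\|\nabla f\|^2\big)+\big(E\|\nabla f\|^2\big)^2.$$
By Cauchy–Schwarz, this implies
$$(Ef^4)^{1/4}\le3\,(E\|\nabla f\|^4)^{1/4}.\tag{8}$$

### A.2 A continuous representation.

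Let $\omega(\Theta)\le\rho$, and put $r=(1+\rho)/2$ and $L=1/(1-r)$. Adding a diagonal matrix to $\Theta$ does not change the model. We may therefore replace $\Theta$ by a matrix $J$ with $0\prec J\preceq rI$.

Let $\phi=h+Jx+J^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. The joint density of $(x,\phi)$ is proportional to
$$\exp\{x^T\phi-\tfrac12(\phi-h)^TJ^{-1}(\phi-h)\}.$$
Given $\phi$, the spins are thus independent with means $\tanh\phi_i$. Summing over $x$ shows that the law of $\phi$ is invariant for the Langevin equation
$$d\phi(t)=(h-\phi(t)+J\tanh\phi(t))\,dt+\sqrt2J^{1/2}dB(t).$$
It is the only invariant law, because two solutions with the same noise approach each other at rate $1-r$.

Take $B$ to be a two-sided Brownian motion, and define
$$(\Pi w)(t)=\int_0^\infty e^{-s}w(t-s)\,ds,\qquad \xi(t)=\sqrt2J^{1/2}\int_{-\infty}^te^{-(t-s)}dB(s).$$
The stationary solution is the fixed point of
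$$\phi=h+\xi+J\,\Pi\tanh\phi.\tag{9}$$
As an equation for the bounded path $\phi-\xi$, this is a smooth contraction with constant $r$ in the norm $\sup_t\|\cdot\|_2$. Its solution depends smoothly on $h$ and on bounded perturbations of $\xi$, with bounded derivatives.

A Cameron–Martin shift of unit norm moves each $\xi(t)$ by at most $\sqrt r$. Hence $\nabla\phi(t)$, as an operator into $\mathbb R^p$, satisfies
$$\|\nabla\phi(t)\|_{\rm op}\le L.\tag{10}$$
We write $D(t)=\operatorname{diag}(\operatorname{sech}^2\phi_i(t))$, so that $0\preceq D\preceq I$. All processes below are jointly stationary, and we omit the time inside expectations.

**Lemma 8.** *If $\omega(\Theta)\le\rho$ and all $C_{ii}\ge v$, then $C\succeq v(1+L^2)^{-1}I$.*

**Proof.** Conditioning on $\phi$ gives $C=ED+\operatorname{Cov}(\tanh\phi)\succeq ED$. By (10) and the Poincaré inequality, $\operatorname{Var}(\tanh\phi_i)\le L^2ED_{ii}$. Therefore $v\le C_{ii}\le(1+L^2)ED_{ii}$. ∎

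### A.3 The response bound.

Let $m(h)$ be the mean of the model with field $h$, and let $\partial_a$ denote differentiation in $h$ along $a$. Then $\partial_am=Ca$.

**Lemma 9.** *There are $q\in(2,4]$ and $K$, depending only on $\rho$ and $v$, such that under the hypotheses of Lemma 8,*
$$\|\partial_a^2m(h)\|_2\le K\|Ca\|_q^2\quad\text{for all }a\in\mathbb R^p.$$

**Proof.** For a stationary process $w$ in $\mathbb R^p$, put $|w|_q=(E\|w\|_q^q)^{1/q}$. The operator $\Pi$ averages time shifts, so it does not increase these norms.

*Step 1: a centered series.* Let $u=\partial_a\phi$. Differentiating (9) and the identity $m=E\tanh\phi$ gives
$$u=a+J\Pi(Du),\qquad Ca=E(Du).$$
Hence $c:=Eu=(I+JC)a$. Subtracting means, we get
$$u=c+\mathcal Ru,\qquad\text{where }\ \mathcal Rw:=J\Pi\big(Dw-E(Dw)\big).$$
Centering is an orthogonal projection in $L^2$, so $|\mathcal Rw|_2\le r|w|_2$. It follows that
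$$u=\sum_{k\ge0}w^k,\qquad w^k:=\mathcal R^kc,\qquad |w^k|_2\le r^k\|c\|_2.\tag{11}$$

*Step 2: fourth moments.* For an operator $M$ into $\mathbb R^p$, let $\|M\|_{S_4}=\|MM^*\|_F^{1/2}$ be its Schatten 4-norm. Put $b_k=(E\|\nabla w^k\|_{S_4}^4)^{1/4}$, so that $b_0=0$.

For $k\ge1$ the process $w^k$ is centered. We apply (8) to each coordinate and use $\sum_i(MM^*)_{ii}^2\le\|M\|_{S_4}^4$. This gives $|w^k|_4\le3b_k$.

By the product rule,
$$\nabla w^{k+1}=J\Pi\Big(D\,\nabla w^k+\operatorname{diag}\big(\tanh''(\phi_i)\,w_i^k\big)\nabla\phi\Big).$$
We have $|\tanh''|\le1$ and $\|\operatorname{diag}(y)\|_{S_4}=\|y\|_4$. With (10), this yields $b_{k+1}\le r(b_k+L|w^k|_4)$. By induction,
$$|w^k|_4\le r^k(1+3L)^k\|c\|_4.\tag{12}$$

*Step 3: interpolation.* The map $c\mapsto\mathcal R^kc$ is linear, and the norm bounds in (11) and (12) hold for every $c\in\mathbb R^p$. Choose $\tau\in(0,1]$ with $r(1+3L)^\tau<1$, and define $q_0$ by $1/q_0=(1-\tau)/2+\tau/4$. For $2\le q\le q_0$, the Riesz–Thorin theorem gives $|w^k|_q\le(r(1+3L)^\tau)^k\|c\|_q$. Summing over $k$,
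$$\|Ca\|_q\le|u|_q\le K\|c\|_q\qquad(2\le q\le q_0).\tag{13}$$

*Step 4: reversing the inequality.* We have $Ca=Nc$, where $N=(C^{-1}+J)^{-1}$. By (13), $N$ has norm at most $K$ on $\ell_{q_0}$. By (7) and Lemma 8, the eigenvalues of the symmetric matrix $(1-\rho)N$ lie in $[\kappa,1]$ for some $\kappa=\kappa(\rho,v)\in(0,1)$.

So $I-(1-\rho)N$ has norm at most $1-\kappa$ on $\ell_2$ and at most $1+K$ on $\ell_{q_0}$. By Riesz–Thorin, its norm is at most $1-\kappa/2$ on $\ell_q$ for some $q=q(\rho,v)\in(2,q_0]$. The Neumann series then bounds $N^{-1}$ on $\ell_q$. Together with (13), this gives
$$|u|_q\le K\|Ca\|_q.\tag{14}$$

*Step 5: the second derivative.* Let $y=\partial_a^2\phi$ and $z_i=\tanh''(\phi_i)u_i^2$. Differentiating once more,
$$y=J\Pi(Dy+z),\qquad\partial_a^2m=E(Dy+z).$$
The first equation gives $E\|y\|_2\le rL\,E\|z\|_2$. Since $2<q\le4$, the second gives
$$\|\partial_a^2m\|_2\le L\,E\|z\|_2\le L\,E\|u\|_4^2\le L|u|_q^2.$$
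The lemma now follows from (14). ∎

## Appendix B. Proof of exactness without the ridge

**Proof of Theorem 2:**

Take $q$ from Lemma 9 with parameters $\rho$ and $v/2$. Fix $i$ and put $a=\Theta_i$. Given $x_i=\pm1$, the other spins follow a model of spectral width at most $\rho$ with field $h_{\setminus i}\pm a$. Let $m^\pm$ and $C^\pm$ be its mean and covariance. Put
$$w=\tfrac12(m^+-m^-),\qquad\bar C=P(x_i=1)\,C^++P(x_i=-1)\,C^-.$$
The conditional mean of the other spins is affine in $x_i$ with slope $w$. Hence $C_i=C_{ii}w$, and $\bar C$ is the Schur complement of $C_{ii}$ in $C$. Block inversion gives $T(C)_i=\bar C^{-1}w$. Since $\|\bar C^{-1}\|_{\rm op}\le\|C^{-1}\|_{\rm op}\le K$, inequality (4) will follow from
$$\|w-C^\pm a\|_2\le K\|w\|_q^2.\tag{15}$$

The Jacobian of the mean with respect to the field is a covariance matrix. So (7) gives $\|w\|_2\le\|a\|_2/(1-\rho)$, and we also have $\|a\|_2\le\rho$. The left side of (15) is therefore bounded, and we may assume that $\|w\|_\infty\le v/8$.

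In that case, every point on the segment from $m^-$ to $m^+$ is within $v/4$ of the unconditional mean in each coordinate. The variances corresponding to such a point are at least $v/2$.

The map from fields to means is a diffeomorphism onto $(-1,1)^{p-1}$. For $s\in[-1,1]$, let $g(s)$ be the field giving mean $\frac12(m^++m^-)+sw$, and let $C(s)$ be the corresponding covariance. Differentiating twice in $s$,
$$C(s)g'(s)=w,\qquad C(s)g''(s)=-\partial^2_{g'(s)}m.$$
Lemmas 8 and 9 give $\|g''(s)\|_2\le K\|w\|_q^2$. Since $g(\pm1)=h_{\setminus i}\pm a$, the vector $a$ is the average of $g'$ over $[-1,1]$. Hence $\|g'(\pm1)-a\|_2\le K\|w\|_q^2$. Multiplying by $C^\pm$ proves (15).

For the last assertion, $\|C_i\|_q^2\le\delta^{2\alpha}\|C_i\|_2^{4/q}$. We have $4/q\ge1$ and $\|C_i\|_2\le K\|a\|_2\le K$, so this is at most $K\delta^{2\alpha}\|a\|_2$. ∎

For Theorem 3 we need a way to weaken individual variables. Given $s\in[0,1]^p$, let $W^s$ have the same diagonal as $W$ and off-diagonal entries $s_is_jW_{ij}$.

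**Lemma 10.** *Under the hypotheses of Theorem 3, every $s\in[0,1]^p$ satisfies*
$$\tfrac v2I\preceq W^s\preceq(1-\rho)^{-1}I,\qquad\omega(T(W^s))\le\rho.$$

**Proof.** There is a matrix $\Lambda=\operatorname{diag}(d_i)$ with $\Lambda-\rho I\preceq W^{-1}\preceq\Lambda$. We have $d_i\ge(W^{-1})_{ii}\ge1/W_{ii}\ge1$, and therefore
$$\Lambda^{-1}\preceq W\preceq(\Lambda-\rho I)^{-1}.$$
The diagonal of the upper bound gives $d_i\le\rho+1/v\le2/v$.

Write $t_i=s_i^2$. Then $W^s=\operatorname{diag}(s)W\operatorname{diag}(s)+\operatorname{diag}((1-t_i)W_{ii})$. So $\operatorname{diag}(l_i)\preceq W^s\preceq\operatorname{diag}(u_i)$, where
$$l_i=(1-t_i)W_{ii}+\frac{t_i}{d_i}\ge\frac v2,\qquad u_i=(1-t_i)W_{ii}+\frac{t_i}{d_i-\rho}\le\frac1{1-\rho}.$$
Moreover,
$$\frac1{l_i}-\frac1{u_i}=\frac{t_i\rho}{\big((1-t_i)W_{ii}d_i+t_i\big)\big((1-t_i)W_{ii}(d_i-\rho)+t_i\big)}\le\rho,$$
because the two factors in the denominator are positive and at least $1$ and $t_i$ respectively. Thus $0\preceq\operatorname{diag}(1/l_i)-(W^s)^{-1}\preceq\rho I$. ∎

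**Proof of Theorem 3:**

We may assume $\delta>0$. Put $\eta=\delta^\alpha$ and define
$$C^s=C_\mu(T(W^s)),\qquad e_i(s)=\|(C^s-W^s)_i\|_2.$$
The matrices $C^s$ and $W^s$ have the same diagonal. Each $e_i$ is continuous. It vanishes when $s_i=0$, since spin $i$ is then isolated.

*Step 1: a fixed point.* Consider the map of $[0,1]^p$ to itself whose $i$th coordinate is $s_i+\eta-e_i(s)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $s$. No $s_i$ is zero, since that would require $e_i(s)\ge\eta$. Hence
$$e_i(s)\le\eta\ \text{ for all }i,\qquad e_i(s)=\eta\ \text{ whenever }s_i<1.\tag{16}$$

*Step 2: few variables are weakened.* By (16) and Lemma 10,
$$\|C^s_i\|_q\le\eta+\delta^\alpha\|W^s_i\|_2^{2/q}\le K\eta.$$
Theorem 2, applied to the model with couplings $T(W^s)$ and mean $\mu$, gives
$$\|T(C^s)-T(W^s)\|_F\le K\eta^2\sqrt p.$$
The matrix $X=W^s-C^s$ has zero diagonal, and $C^s,W^s\preceq(1-\rho)^{-1}I$. Therefore
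$$\langle T(W^s)-T(C^s),X\rangle=\operatorname{trace}\big((C^s)^{-1}X(W^s)^{-1}X\big)\ge(1-\rho)^2\|X\|_F^2.$$
It follows that $\|X\|_F\le K\eta^2\sqrt p$. By (16), at most $K\eta^2p$ indices have $s_i<1$.

*Step 3: restoring these variables.* The matrices $W^s-W$ and $(W^s)^{-1}-W^{-1}$ have rank at most $K\eta^2p$ and bounded operator norm. Hence
$$\|W^s-W\|_F+\|T(W^s)-T(W)\|_F\le K\eta\sqrt p.\tag{17}$$
Let $Q$ be symmetric with zero diagonal. The minimization in (1) can only lower the second derivative in direction $Q$. At couplings of spectral width at most $\rho$, inequality (7) therefore bounds this derivative by
$$\operatorname{Var}\big(\tfrac12(x-\mu)^TQ(x-\mu)\big)\le\frac{E\|Q(x-\mu)\|_2^2}{1-\rho}\le\frac{\|Q\|_F^2}{(1-\rho)^2}.$$
Since $F_\mu$ is convex, $C_\mu$ is thus $K$-Lipschitz in Frobenius norm on the convex set $\{\omega\le\rho\}$. Combining this with (16) and (17) proves (5).

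*Step 4: integration.* For $t\in[0,1]$, let $W(t)$ be $W$ with its off-diagonal entries multiplied by $t$, and let $\Theta(t)=T(W(t))$. By Lemma 10, inequality (5) applies to every $W(t)$, and $\|\Theta'(t)\|_F\le K\sqrt p$. Define
$$f(t)=F_\mu(\Theta(t))-\tfrac12\langle\Theta(t),W(t)\rangle-G(W(t)).$$
Then $f(0)=0$. Since $\frac d{dt}G(W(t))=-\frac12\langle\Theta(t),W'(t)\rangle$, we get
$$|f'(t)|=\tfrac12\big|\langle\Theta'(t),\,C_\mu(\Theta(t))-W(t)\rangle\big|\le K\eta p.$$
This proves (6). ∎

**Proof of Corollary 4:**

Let $W$ be $I+tO$ rescaled to have unit diagonal. The scaling factors tend to one uniformly, and $(I+tO)^{-1}=(I-tO)/(1-t^2)$. Hence $\|T(W)-\beta O\|_{\rm op}\to0$ and $\omega(T(W))\le2\beta+o(1)$. Replacing $\beta O$ by $T(W)$ changes the log partition function by $o(p)$.

We have $\langle T(W),W\rangle=\beta tp+o(p)$. Since $\operatorname{trace}O=o(p)$, we also have $\log\det W=\frac p2\log(1-t^2)+o(p)$. Now apply (6) with $\mu=0$. ∎

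**Proof of Theorem 5:**

Shrinking the off-diagonal entries of $S$ slightly gives a positive definite feasible point of (3). So $\Gamma_0$ exists, and it satisfies the hypotheses of Theorem 3.

Feasibility of $\Gamma_0$ gives
$$\tfrac12\langle\Theta,S-\Gamma_0\rangle\le\lambda\sum_{i<j}|\Theta_{ij}|$$
for every $\Theta$. The optimality conditions for (3) give equality at $\hat\Theta$. Thus $\ell(\hat\Theta)=\frac12\langle\hat\Theta,\Gamma_0\rangle-F_\mu(\hat\Theta)$, and the first claim is (6).

By convexity of $F_\mu$,
$$\ell(\Theta)\le\tfrac12\langle\Theta,\Gamma_0\rangle-F_\mu(\Theta)\le\ell(\hat\Theta)+\tfrac12\langle\Theta-\hat\Theta,\ \Gamma_0-C_\mu(\hat\Theta)\rangle.$$
The second claim follows from (5). ∎

## Appendix C. Proof of the lower bounds

A Curie–Weiss block at inverse temperature $\beta$ consists of $N$ spins with all couplings equal to $\beta/N$. We use two classical facts about the limit $N\to\infty$ (Ellis, 1985).

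- For $0\le\beta<1$, the sum of the spins divided by $\sqrt N$ converges in law to $\mathcal N(0,1/(1-\beta))$.
- For $\beta>1$, the average spin converges in law to $\pm m(\beta)$ with equal probabilities. Here $m(\beta)>0$, and $m(\beta)\to0$ as $\beta\downarrow1$.

In the first case the normalized sum is uniformly sub-Gaussian, because (7) bounds its variance under every field.

**Proof of Theorem 1:**

Let $b=\rho/5$. Take two spins $x=(x_1,x_2)$ and two blocks, at inverse temperatures $0$ and $b$. Let $y=(y_1,y_2)$ be the block sums divided by $\sqrt N$. Add the interaction $y^TMx$ to the exponent, where
$$M=b\begin{pmatrix}1&1\\1&-(1-b)\end{pmatrix}.$$
Then $\Theta_{12}=0$, all couplings are $O(N^{-1/2})$, and $\omega(\Theta)\le b+2\|M\|_F\le\rho$.

Put $g=1/(1-b)$, $V=\operatorname{diag}(1,g)$ and $U=VM$. In the limit, $y$ given $x$ has law $\mathcal N(Ux,V)$, and $x$ has weights proportional to $\exp(\frac12x^TM^TVMx)$. The matrix $M^TVM$ is diagonal, so $x$ is uniform. The sub-Gaussian bound gives convergence of moments, and so
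$$\operatorname{Cov}(x,y)\to\begin{pmatrix}I&U^T\\U&V+UU^T\end{pmatrix}.$$

By permutation symmetry, the vectors that are constant on each block form an invariant subspace of $C$. In the natural orthonormal basis, $C$ acts on this subspace as $\operatorname{Cov}(x,y)$. By block inversion, the upper left $2\times2$ block of $(C+\gamma I)^{-1}$ converges to
$$\big(\gamma I+(I+Q)^{-1}\big)^{-1},\qquad Q=U^T(V+\gamma I)^{-1}U.$$
This limit is diagonal only if $Q$ is. But for $\gamma>0$,
$$Q_{12}=b^2\Big(\frac1{1+\gamma}-\frac g{g+\gamma}\Big)\ne0.$$

Finally, $C_{12}\to0$. Every other off-diagonal entry of $C$ or $(C+\gamma I)^{-1}$ is repeated at least $N-1$ times in some row. Both matrices have bounded operator norm, so these entries are $O(N^{-1/2})$. ∎

**Proof of Theorem 6:**

We begin with five spins $x_0,\sigma_1,\dots,\sigma_4$ with weight $e^{\Psi}$, where
$$\Psi(x_0,\sigma)=\tau(\sigma_1+\sigma_2+\sigma_3)(x_0+\sigma_4)-b(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)$$
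and $b=\frac12\log(\cosh3\tau/\cosh\tau)$. Summing over $x_0$ and $\sigma_4$ shows that $(\sigma_1,\sigma_2,\sigma_3)$ is uniform.

As $\tau\to\infty$, both $x_0$ and $\sigma_4$ equal the majority of these three spins with probability tending to one. The majority is not a linear function, so the limiting covariance of $\sigma$ is nonsingular. The regression vector
$$t^*=(E\sigma\sigma^T)^{-1}E(\sigma x_0)$$
therefore tends to $(0,0,0,1)$. Fix $\tau$ so large that $t^*\neq0$ and $(t_4^*)^2>(1-\epsilon)\|t^*\|_2^2$.

Next choose $\beta\in(1,\rho)$ with $m=m(\beta)<\delta$. Take one spin $x_0$ and four blocks at inverse temperature $\beta$. Let $s_k$ be the sum of block $k$ divided by $Nm$, and add $\Psi(x_0,s)$ to the exponent.

The added couplings have operator norm $O(N^{-1/2})$, so $\omega(\Theta)\le\rho$ for large $N$. Node $0$ has no neighbor in block 4. The vector $s$ is bounded and $\Psi$ is continuous, so $(x_0,s)$ converges to $(x_0,\sigma)$ in law and in moments. By exchangeability within blocks, all pairwise covariances are at most $m+o(1)$ in absolute value, hence at most $\delta$ for large $N$.

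By block inversion, $T(C+\gamma I)_0$ is a positive multiple of the ridge regression vector of $x_0$ on the other spins. By symmetry, that vector has a constant value $t_k/(Nm)$ on block $k$, where
$$\Big(Ess^T+\frac\gamma{Nm^2}I\Big)t=E(sx_0).$$
Thus $t\to t^*$ uniformly in $\gamma\in[0,1]$. For large $N$, block 4 carries at least a fraction $1-\epsilon$ of the squared norm. ∎

**Proof of Theorem 7:**

Index the variables by $\mathbb F_2^k$, where $p=2^k$. Choose $d=\lfloor\sqrt p\rfloor$ distinct characters of this group uniformly at random, and let $P$ be the orthogonal projection onto their span. Then $P_{ii}=d/p$.

By Hoeffding's inequality for sampling without replacement, the bounds $|P_{ij}|\le\delta d/p$ for all $i\ne j$ hold except with probability at most $2pe^{-d\delta^2/2}$. For large $p$ we may therefore fix a choice for which they hold.

Let $m=(1-1/\rho)^{1/2}$ and
$$W=\rho^{-1}I+m^2(p/d)P.$$
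This is a positive definite correlation matrix with $|W_{ij}|\le\delta$ for $i\neq j$. Its inverse is $\rho I-\beta P$, where $0<\beta<\rho$ and $\beta\to\rho$. Hence $\Theta=\beta(P-(d/p)I)$ has spectral width at most $\rho$.

We have $\langle\Theta,W\rangle=\operatorname{trace}W^{-1}-p$ and $\log\det W=-p\log\rho+o(p)$. Therefore
$$\tfrac12\langle\Theta,W\rangle+G(W)=p\Big(\frac{\rho-1}2+\log2+\frac12\log(1-m^2)\Big)+o(p).$$

Let $\chi\in\{-1,1\}^p$ be one of the chosen characters. The Gibbs variational principle, applied to the product distribution with mean $m\chi$, gives
$$F_0(\Theta)\ge\tfrac12m^2\beta(p-d)+pH(m)=p\Big(\frac{\rho-1}2+H(m)\Big)+o(p).$$
The theorem follows, since
$$H(m)-\log2-\tfrac12\log(1-m^2)=\sum_{j\ge1}\Big(\frac1{2j}-\frac1{2j(2j-1)}\Big)m^{2j}\ \ge\ \frac{m^4}6.\qquad∎$$
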